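# Neither Too Steep nor Too Flat: Which Scoring Rules Can Be Elicited Competitively with Next-Best Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In the next-best query model, voters disclose their rankings of $m$ alternatives one position at a time. An algorithm must identify the winners, and its cost is compared with the fewest queries that would have sufficed in hindsight. Shah and Yu asked which voting rules have a competitive ratio sublinear in $m$, over electorates of unrestricted size. We answer this question for all positional scoring rules. Two explicit parameters of the scoring vector, its *steepness* and its *flatness*, determine the optimal ratio up to a factor of $O(\log m)$, and the ratio is sublinear exactly when both parameters are. This holds for deterministic algorithms and for always-correct randomized ones. In particular, the harmonic rule has ratio $\Theta(m)$, while Borda count has ratio $O(\log m)$. We also prove that if a rule gives more than the minimum score to $k$ positions, then every deterministic algorithm has ratio $\Omega(\log k/\log\log k)$, and that some such rule attains this bound. Hence no deterministic algorithm for Borda count is constant-competitive.

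## 1 Introduction

Positional scoring rules are among the most common ways to make a collective choice. Each position on a ballot is worth some number of points, and the alternative with the most points wins. The choice of points is usually debated on normative grounds. When there are many alternatives, it also decides how much we must ask of the voters.

Worst-case query counts say little about this burden, because a close election can force any algorithm to read nearly everything. Competitive analysis instead compares an algorithm with the shortest proof of the outcome of the election at hand. Shah and Yu [SY26] recently brought this measure to voting. They use the next-best query model of Hosseini, Menon, Shah, and Sikdar [HMSS21], in which each query extends the known prefix of one ballot by one position.

Shah and Yu show that the optimal ratio is $\max\{2,k\}$ for $k$-approval and $\Omega(m)$ for every Condorcet-consistent rule. They place it between $3$ and $O(\sqrt m)$ for Borda count, and they give upper bounds for concave scoring vectors. Their central question is which rules have a sublinear ratio. They also ask about the harmonic rule, and whether Borda count has a constant ratio. For scoring rules, all three questions are cases of the following.

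> *How does the optimal competitive ratio depend on the scoring vector?*

### 1.1 Our Results

The *length* $k$ of a scoring rule is the number of positions that receive more than the minimum score. As in [SY26], ratios are taken over electorates of every size, and our lower bounds use large electorates.

In Section 3, we define the *steepness* $\alpha\in[1,k]$ of a scoring vector and prove a lower bound of $\Omega(\alpha)$. This already shows that the harmonic rule has a linear ratio.

In Section 4, we define the *flatness* $\beta\in[1,k]$ and prove our main theorem. For every scoring vector, the optimal ratio lies between
$$\Omega(\alpha+\beta)\qquad\text{and}\qquad O\big(\alpha+\beta\log(2k/\beta)\big),$$
with absolute constants. The upper bound is deterministic, and the lower bound covers always-correct randomized algorithms. The gap between the bounds shrinks to a constant as $\beta$ approaches $k$. They therefore give an exact classification: **a scoring rule has a sublinear ratio if and only if $\alpha+\beta=o(m)$.**

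In Section 5, we prove that every rule of length $k$ has deterministic ratio $\Omega(\log k/\log\log k)$, and we exhibit a rule that matches this bound. Thus **a scoring rule has a constant deterministic ratio if and only if its length is bounded.**

The table lists some consequences. The exponent $p$ is a fixed constant.

| Rule | Optimal deterministic ratio |
|---|---|
| Harmonic | $\Theta(m)$ |
| Position $j$ loses $(j-1)^p$ points, $0<p<1$ | $\Theta(m^{1-p})$ |
| Borda count ($p=1$) | $\Omega(\log m/\log\log m)$ and $O(\log m)$ |
| Position $j$ loses $(j-1)^p$ points, $p>1$ | $\Theta(m^{1-1/p})$ |
| Borda with $m$ extra points for first place | $\Theta(m)$ |
| Borda with $m^2$ points deducted for last place | $\Theta(\sqrt m)$ |
| The best strictly decreasing scoring vector | $\Theta(\log m/\log\log m)$ |

The two longest proofs are completed in the appendix.

### 1.2 Related Work

**Competitive elicitation.** Next-best queries were first analyzed competitively for matchings [HMSS21, Pet22]. The closest work to ours is [SY26]. We take three things from it: the certificate conditions in Lemma 1, the idea of hiding a few decisive ballots among many similar ones, and the double counting of score surplus behind our quantity $U(B)$.

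A next-best query is also a *sorted access* in the sense of Fagin, Lotem, and Naor [FLN03], who introduced instance optimality. Their guarantee grows with the number of lists, which here is the unrestricted number of voters.

**Online covering.** Megow and Schlöter [MS23] treat the search for a set of minimum total value as a covering problem with unknown coefficients, in a stochastic model. Like their algorithm for disjoint sets, ours works on whichever alternative currently has the smallest lower bound. We divide queries among voters by adapting the multiplicative updates of online covering [AAABN09, BN09], and Proposition 1 is in the spirit of covering with convex objectives [ABC+16]. Online covering lower bounds reveal constraints over time. Here all alternatives are present from the start, so we need a different construction.

**Partial information.** Possible and necessary winners [KL05, XC11] and worst-case communication [CS05] are classical topics. Lu and Boutilier [LB11] give regret-based elicitation heuristics. Filmus and Oren [FO14] study how long a prefix is needed to predict the winner of a scoring rule under distributional assumptions.

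## 2 Model

Write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$.

**Instances and scoring rules.** There are $n$ voters and $m\ge2$ alternatives. Voter $i$ ranks alternative $a$ in position $\pi_i(a)$. A scoring vector satisfies $s_1\ge\dots\ge s_m$ and $s_1>s_m$. We work with the *losses*
$$\ell(j)=\frac{s_1-s_j}{s_1-s_m},\qquad L(a)=\sum_i\ell(\pi_i(a)).$$
The winners are the minimizers of $L$. The *length* is $k=\max\{j:\ell(j)<1\}$.

**Next-best queries.** A query to voter $i$ reveals the first unread position of her ballot. If ballot $i$ has been read to depth $d_i$, then the smallest and largest possible losses of $a$ are
$$L_d^-(a)=\sum_i\ell(\min\{\pi_i(a),d_i+1\}),\qquad L_d^+(a)=\sum_{i:\pi_i(a)\le d_i}\ell(\pi_i(a))+|\{i:\pi_i(a)>d_i\}|.$$
We call the $i$-th term of $L_d^-(a)$ the *contribution* of voter $i$ to $a$. Reading beyond depth $k$ gives no information about scores.

**Certificates and competitive ratio.** A depth vector $e$ is a *certificate* if all completions of the revealed prefixes have the same winner set. Its cost is $\sum_ie_i$, and $\mathrm{OPT}$ is the least cost of a certificate. An algorithm queries adaptively until it holds a certificate. Its competitive ratio is the supremum, over all $n$ and all profiles, of its expected cost divided by $\mathrm{OPT}$.

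For a given scoring vector, $\mathrm{CR}$ and $\mathrm{RCR}$ denote the optimal deterministic and randomized ratios, so $1\le\mathrm{RCR}\le\mathrm{CR}$. To bound $\mathrm{RCR}$ from below, it suffices to give a random profile on which every deterministic algorithm has large $\mathbb E[\text{cost}]/\mathbb E[\mathrm{OPT}]$ [Yao77].

**Lemma 1** (cf. [SY26]).

1. *If $e$ is a certificate and $w$ is a winner, then $L_e^+(w)\le L_e^-(a)$ for all $a\ne w$.*
2. *A depth vector certifies $w$ as the unique winner if and only if all these inequalities hold strictly.*
3. *$\mathrm{OPT}\ge n/2$.*

*Proof.* In each ballot, put $w$ last if it is unrevealed, and put $a$ in the first unread position if it is unrevealed. This completion attains $L_e^+(w)$ and $L_e^-(a)$ together, which gives parts 1 and 2. If more than half of the ballots are unread, then $L_e^+(w)>n/2>L_e^-(a)$. This gives part 3. ∎

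## 3 Warm Up: Steep Rules and the Harmonic Rule

Suppose that the scores drop quickly near the top. Then a certificate can build a large lead for the winner with few queries, and can afford to leave many ballots unread. An online algorithm may have to search those ballots to the bottom.

**Definition 1** (Steepness). Let $\sigma=\max_{d\in[k]}\ell(d+1)/d$. The *steepness* is $\alpha=k\sigma$.

**Lemma 2.** *Suppose $\alpha\ge4$, and let $x,y$ be distinct alternatives. For arbitrarily large $\Delta$, there is a set of ballots on which $6\Delta/\sigma$ queries suffice to show that $x$ loses exactly $\Delta$, that $y$ loses exactly $2\Delta$, and that every other alternative loses at least $9\Delta/4$.*

*Proof.* Let $d$ attain $\sigma$. Since $\alpha\ge4$, we have $d\le k/4$. Let $p$ be a multiple of $4$ and let $\Delta=p\,\ell(d+1)$. Take $2p$ ballots with $x$ first and $y$ in position $d+1$, and $p$ ballots with these roles exchanged. Fill positions $2,\dots,d$ from four disjoint sets of other alternatives, using each set on a quarter of the ballots.

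Reading to depth $d+1$ costs at most $6pd=6\Delta/\sigma$. Every other alternative lies outside the top $d$ on at least $9p/4$ ballots. ∎

**Theorem 1.** *For every scoring vector, $\mathrm{RCR}\ge\alpha/12$.*

*Proof.* We may assume $\alpha\ge4$. Apply Lemma 2 so that $w$ loses $\Delta$ and $a$ loses $2\Delta$. Add a *haystack* of $h=\lceil\Delta\rceil$ ballots with $a$ first and $w$ in position $k+1$. Let $z$ be the least integer with $h-z(1-\ell(k))<\Delta$. Then $z\ge1$, and $z$ stays bounded as $\Delta$ grows. Choose $z$ haystack ballots uniformly at random, the *needles*, and swap their positions $k$ and $k+1$.

Now $w$ is the unique winner, and $\mathrm{OPT}\le6\Delta/\sigma+zk$. By the minimality of $z$, we have $L^+(w)\ge L(a)$ until every needle has been read to depth $k$. Needles look like the other haystack ballots before that depth. So the expected number of ballots that an algorithm reads to depth $k$ is at least $z(h+1)/(z+1)\ge\Delta/2$. Letting $\Delta\to\infty$ gives the ratio $k\sigma/12$. ∎

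The harmonic rule $s_j=1/j$ has $\alpha=m/2$. Reading everything is $O(m)$-competitive by Lemma 1, so its ratio is $\Theta(m)$. The same holds for Borda with $m$ extra points for first place, where $\ell(2)\ge1/2$.

## 4 General Scoring Rules

The second obstacle is a long, flat stretch of scores followed by a drop. A certificate can collect the drop from a few well-chosen ballots, whereas an online algorithm crosses the flat stretch on many.

To measure this, let $\hat\ell$ be the least concave majorant of $\ell$ on $[1,k+1]$. It increases strictly from $0$ to $1$. For $j\in[k]$, define
$$\phi(j)=\hat\ell^{-1}(\ell(j)).$$
This is the least mean of a random position whose expected loss is $\ell(j)$.

There are integers $u\le\phi(j)\le j<v$ such that $\hat\ell$ agrees with $\ell$ at $u$ and $v$ and is linear between them. Call its slope there $\theta_j>0$. Concavity gives
$$\ell(r)\le\ell(j)+\theta_j\,(r-\phi(j))\qquad\text{for all }r\in[k+1].\tag{1}$$
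Also $(x-1)/k\le\hat\ell(x)\le\sigma(x-1)$, so
$$1+\ell(j)/\sigma\ \le\ \phi(j)\ \le\ 1+k\,\ell(j).\tag{2}$$

A correction is needed for rules that resemble veto. A drop at the very bottom of a ballot affects only a few alternatives, while a certificate must eliminate all the losers. For $d\in\{0,\dots,k\}$, let
$$f(d)=\frac1{m-1}\sum_{r=1}^m\ell(\min\{r,d+1\}).$$
This bounds the average contribution that a ballot read to depth $d$ makes to the winner's opponents. Note that $f(d)\le\ell(d+1)$. Let $\hat f$ be the least concave majorant of $f$ on $[0,k]$, and put
$$U(B)=\sum_{r=1}^m\big(\hat f(B)-\ell(r)\big)^+,\qquad \chi(j)=\min_{B\in[k]}B\Big(1+\frac{\ell(j)}{U(B)}\Big).$$
Informally, $U(B)$ bounds the total loss per voter that remains to be proved when some certificate has average depth $B$. The term $r=1$ shows that $U(B)\ge\hat f(B)>0$.

**Definition 2** (Flatness). The *effective rank* of position $j\in[k]$ is $\psi(j)=\max\{\phi(j),\chi(j)\}$. The *flatness* is $\beta=\max_{j\in[k]}j/\psi(j)$. We also write $H=\sum_{j\in[k]}1/\psi(j)$.

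The correction matters only when the *mean loss* $f(k)$ is small. Indeed, $\min\{x,y\}\ge xy$ on $[0,1]$ gives $f(d)\ge\ell(d+1)f(k)$. Hence $U(1)\ge\hat f(1)\ge\sigma f(k)$, and (2) yields
$$\phi(j)\le\psi(j)\le\phi(j)/f(k).\tag{3}$$

**Theorem 2** (Main theorem). *There is an absolute constant $c>0$ such that, for every scoring vector,*
$$c(\alpha+\beta)\ \le\ \mathrm{RCR}\ \le\ \mathrm{CR}\ \le\ 1+\alpha+10H\ \le\ 1+\alpha+10\beta\big(1+\ln(k/\beta)\big).$$

The last inequality follows from $1/\psi(j)\le\min\{1,\beta/j\}$. We prove the others next.

### 4.1 One Algorithm for All Scoring Rules

Let $j_i=d_i+1$ be the next position of voter $i$, and let $S(a)=\{i:j_i\le\min\{k,\pi_i(a)\}\}$. Every voter outside $S(a)$ already contributes her true loss to $a$. The algorithm keeps one initially empty bucket of capacity $1$ for each pair $(i,j)$.

> **Algorithm 1: Buckets**
>
> While some minimizer $a$ of $L_d^-$ has $S(a)\ne\emptyset$, choose one such $a$ as the *leader* and make one query by the first rule that applies.
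>
> 1. If some $i\in S(a)$ has $\ell(j_i)<L_d^-(a)/n$, query her.
> 2. If some $i\in S(a)$ has $\chi(j_i)>\phi(j_i)$, query her.
> 3. Pour into bucket $(i,j_i)$ at rate $\theta_{j_i}\phi(j_i)$, simultaneously for all $i\in S(a)$, until one of these buckets is full. Query its voter.
>
> Return the minimizers of $L_d^-$.

*Proof of the upper bound in Theorem 2.* The algorithm stops within $nk$ queries. At that point the returned alternatives have exact losses, and all others have strictly larger lower bounds. So the output is correct.

Fix a winner $w$ and an optimal certificate $e$, with all $e_i\le k$. Let $B=\lceil\mathrm{OPT}/n\rceil$ and $t=\hat f(B)$. Since $\mathrm{OPT}\ge n/2$, we have $nB\le2\,\mathrm{OPT}$. Averaging Lemma 1(1) over $a\neq w$ gives
$$L_e^+(w)\le\sum_if(e_i)\le\min\{\sigma\,\mathrm{OPT},\ nt\}.\tag{4}$$
Every leader $a$ satisfies $L_d^-(a)\le L(w)\le nt$. We count the queries made by each rule.

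**Rule 1.** If this rule queries position $j$, then $\ell(j)<t\le\min\{\hat\ell(B+1),U(B)\}$. Hence $\phi(j)\le B+1$ and $\chi(j)\le2B$, so $\psi(j)\le2B$. Position $j$ is queried at most $n\le4\,\mathrm{OPT}/\psi(j)$ times. The total is at most $4H\cdot\mathrm{OPT}$.

**Rule 2.** Let $N_j$ count the queries of this rule at position $j$. Fix an alternative $a$ that leads during some Rule 2 query, and consider the moment just before the last such query. Let $c_i$ be the contributions to $a$ at that moment, and let $\bar c\le t$ be their mean. Rule 1 did not apply, so every $c_i$ below $\bar c$ is a true loss. Therefore
$$\sum_i(c_i-t)^+\le\sum_i(c_i-\bar c)^+=\sum_i(\bar c-c_i)^+\le\sum_i\big(t-\ell(\pi_i(a))\big)^+.$$
Every voter queried by Rule 2 at position $j$ under leader $a$ has $c_i\ge\ell(j)$. Summing over $a$ gives $N_j(\ell(j)-t)\le nU(B)$. Since $N_j\le n$ and $t\le U(B)$,
$$N_j\,\chi(j)\le N_jB\Big(1+\frac{\ell(j)}{U(B)}\Big)\le3nB\le6\,\mathrm{OPT}.$$
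So this rule makes at most $6\,\mathrm{OPT}\sum_{j:\chi(j)>\phi(j)}1/\psi(j)$ queries.

**Rule 3.** The number of these queries is at most the total amount poured. While $w$ leads, we pour only into buckets $(i,j)$ with $j\le\min\{k,\pi_i(w)\}$. By (4), the number of such buckets is at most
$$\mathrm{OPT}+k\,|\{i:\pi_i(w)>e_i\}|\le\mathrm{OPT}+kL_e^+(w)\le(1+\alpha)\,\mathrm{OPT}.\tag{5}$$

While $a\ne w$ leads, we have $L_d^-(a)\le L(w)\le L_e^-(a)$. A voter outside $S(a)$ contributes at least as much under $d$ as under $e$. Thus
$$\sum_{i\in S(a)}\ell(j_i)\le\sum_{i\in S(a)}\ell(e_i+1).\tag{6}$$
Applying (1) to each term on the right gives
$$\sum_{i\in S(a)}\theta_{j_i}\phi(j_i)\le\sum_{i\in S(a)}\theta_{j_i}(e_i+1).$$
Charge $(e_i+1)/\phi(j)$ for each unit poured into bucket $(i,j)$. The last inequality says that the pouring rate is at most the charging rate. Only buckets with $\chi(j)\le\phi(j)$ are used, and $\sum_i(e_i+1)\le3\,\mathrm{OPT}$. So the total charge is at most $3\,\mathrm{OPT}\sum_{j:\chi(j)\le\phi(j)}1/\psi(j)$.

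The three rules together make at most $(1+\alpha+10H)\,\mathrm{OPT}$ queries. ∎

### 4.2 The Lower Bound for Flat Rules

We use the following observation twice. Suppose that each haystack ballot is independently made a needle with probability $\eta$, by a change that affects only positions $j$ and later. Let $Z$ be the number of needles that an algorithm reads to depth $j$. A ballot's coin is independent of the transcript until position $j$ of that ballot is queried. The algorithm thus reads $\mathbb E[Z]/\eta$ haystack ballots to depth $j$ in expectation, and
$$\mathbb E[\text{cost}]\ge j\,\mathbb E[Z]/\eta.\tag{7}$$

*Proof of the lower bound in Theorem 2.* By Theorem 1, it remains to prove $\mathrm{RCR}=\Omega(\beta)$. We may assume $\beta>80$. Let $j$ attain $\beta$. We treat $\alpha\ge4$ here. The case $\alpha<4$ may need many challengers and is proved in Appendix A.

Let $x=\phi(j)<j/80$, and let $[u,v]$ be the linear piece of $\hat\ell$ used in (1). It contains $x$, $2x$ and $3x$. Apply Lemma 2 so that $a$ loses $\Delta$ and $w$ loses $2\Delta$. Add $h=\lfloor\Delta/\hat\ell(2x)\rfloor$ haystack ballots with $w$ first and $a$ in position $j$. Make each one a needle, by swapping positions $j$ and $v$, with probability
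$$\eta=\frac{3x-u}{v-u}\le\frac{3x}{v}.$$
All asymptotics below are as $\Delta\to\infty$.

For a certificate, make the queries of Lemma 2, read the needles to depth $v$, and read the other haystack ballots to depth $u$. In expectation, a haystack ballot costs $3x$ and contributes at least $\hat\ell(3x)>\hat\ell(2x)$ to $a$. So with probability $1-o(1)$, these queries certify $w$ as the unique winner. Since $\Delta\le2(h+1)\sigma x$, we get $\mathbb E[\mathrm{OPT}]\le(15+o(1))hx$.

An algorithm that certifies $w$ as the unique winner needs
$$h\,\ell(j)+Z\,\theta_j(v-x)>\Delta\ge h\big(\ell(j)+\theta_jx\big).$$
This forces $Z>hx/v\ge\eta h/3$. By (7), its expected cost is at least $(1-o(1))hj/3$. Hence $\mathrm{RCR}\ge j/(45x)\ge\beta/45$. ∎

### 4.3 The Classification

Consider a family of scoring vectors, one for each $m$.

**Corollary 1.** *The conditions $\mathrm{CR}=o(m)$, $\mathrm{RCR}=o(m)$ and $\alpha+\beta=o(m)$ are equivalent.*

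*Proof.* Apply Theorem 2, and note that $x(1+\ln(1/x))\to0$ as $x=\beta/m\to0$. ∎

Away from the veto-like rules, the criterion can be read directly from the scores.

**Corollary 2.** *Suppose that the mean loss $f(k)$ is bounded away from zero. Then $\mathrm{CR}=\Theta(m)$ if and only if there is a positive integer $c$ such that, for all large $m$, we have $k\ge m/c$ and*
$$\ell(c)\ge1/c\quad\text{(too steep)}\qquad\text{or}\qquad\ell(\lceil m/c\rceil)-\ell(c)\le c/m\quad\text{(too flat)}.$$

*Proof.* Suppose such a $c$ exists; necessarily $c\ge2$. The first condition gives $\alpha\ge m/c^3$. If only the second holds, then $\ell(c)<1/2$, and concavity gives $\hat\ell(3c)\ge\ell(c)+c/m$. So $\phi(\lceil m/c\rceil)\le3c$, and $\beta=\Omega(m)$ by (3).

Conversely, if $\mathrm{CR}=\Omega(m)$, then Theorem 2 gives an integer $c_0$ with $k\ge\max\{\alpha,\beta\}\ge m/c_0$ for large $m$. If $\alpha\ge m/c_0$, then $\sigma$ is attained at some $d\le c_0$, and $\ell(c_0+1)\ge1/c_0$. If $\beta\ge m/c_0$, then some $j\ge m/c_0$ has $\phi(j)\le c_0$. Its linear piece gives $\ell(j)-\ell(c_0)\le c_0\theta_j\le c_0/(j-c_0)$. In both cases $c=2c_0^2$ works. ∎

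We now evaluate Theorem 2 on several families.

**Convex scoring vectors.** Here $\ell$ is concave, so $\phi(j)=j$ and $\beta=1$. The ratio lies between $\Omega(\alpha)$ and $O(\alpha+\log k)$. Borda count has $\alpha=1$, and hence $\mathrm{CR}\le12+10\ln m$. For $\ell(j)=((j-1)/(m-1))^p$ with $0<p<1$, we have $\alpha=(m-1)^{1-p}$, so the ratio is $\Theta(m^{1-p})$.

**Concave scoring vectors.** Here $\alpha=1$, so (2) gives $\phi(j)=1+(m-1)\ell(j)$. If the top gap $\gamma=\ell(2)$ is positive, then $\ell(j)\ge(j-1)\gamma$ and $\mathrm{CR}=O(\log m/(m\gamma))$. This improves the bound $O(m^{-2/3}\gamma^{-4/3})$ of [SY26].

For power losses with $p>1$, we have $f(k)\ge1/(p+1)$. By (3), $\psi(j)=\Theta(1+j^p/m^{p-1})$, so both $\beta$ and $H$ are $\Theta(m^{1-1/p})$.

**Borda with $m^2$ points deducted for last place.** This rule shows that the correction $\chi$ is necessary. It has $\alpha=1$ and $\phi(j)\le2$ for all $j$, so $\phi$ alone would predict a linear ratio. However, $\ell(j)=\Theta((j-1)/m^2)$ for $j<m$ and $f(d)=\Theta(d/m^2)$. Thus $U(B)=\Theta(B^2/m^2)$ and $\chi(j)=\Theta(\sqrt j)$. Both $\beta$ and $H$ are $\Theta(\sqrt m)$.

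## 5 Constant Ratios (and Borda Count)

Borda count is neither steep nor flat, so Theorem 2 leaves room for a constant ratio. There is a third obstacle, which applies to every long rule.

**Theorem 3.** *Every scoring vector of length $k\ge16$ has $\mathrm{CR}=\Omega(\log k/\log\log k)$, with an absolute constant.*

*Proof sketch.* By Theorem 2, we may assume that $\alpha$ and $\beta$ are at most $\log_2k$. We can then find $D=\Theta(\log k/\log\log k)$ consecutive dyadic depths over which the loss per query never greatly exceeds its value at the deepest one.

The challengers are the leaves of a tree of depth $D$. A hidden $2^{-D}$ fraction of the voters eliminates most of them at a cost $O(G)$. In each phase, the adversary lets the algorithm make $G$ queries. It then keeps the less explored half of the voters and selects some subtrees that have received few queries.

The hidden voters do not suffice to eliminate the selected challengers. A certificate makes up the difference by reading a few more ballots, at a cost of only $O(G/D)$ per phase. Expansion in the tree ensures that suitable subtrees always exist. The algorithm therefore pays $DG$, while $\mathrm{OPT}=O(G)$. Appendix B gives the complete proof. ∎

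Reading every ballot to depth $k$ is $2k$-competitive. Together with Theorem 3, this gives a second classification.

**Corollary 3.** *A family of scoring rules has $\mathrm{CR}=O(1)$ if and only if its length is bounded. In particular, no deterministic algorithm for Borda count is constant-competitive.*

Theorem 3 is the best possible bound in terms of the length alone. It is attained by a rule that is slightly steeper than Borda.

**Proposition 1.** *For $16\le k<m$, some scoring vector of length $k$ has $\mathrm{CR}=O(\log k/\log\log k)$. It is strictly decreasing when $k=m-1$.*

*Proof.* Let $\varepsilon=\ln\ln k/(2\ln k)\le1/2$, let $p=1-\varepsilon$, and let $s_j=((k+1)^p-j^p)^+$. Then $\alpha=O(k^\varepsilon)=O(\sqrt{\log k})$.

Run Algorithm 1 with Rule 3 only, using pouring rates $j_i^p$. The bounds (5) and (6) still hold. With $y_i=e_i+1$, inequality (6) gives
$$\sum_{i\in S(a)}j_i^p\le\sum_{i\in S(a)}(2y_i^p-j_i^p)\le\sum_{i\in S(a):\,j_i\le4y_i}2y_i^p.$$
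Charge $2(y_i/j)^p$ for each unit poured into a bucket $(i,j)$ with $j\le4y_i$. The amount poured under leaders other than $w$ is then at most
$$\sum_i2y_i^p\sum_{j\le4y_i}j^{-p}\le\frac4\varepsilon\sum_iy_i\le\frac{12}\varepsilon\,\mathrm{OPT}.$$
So $\mathrm{CR}\le1+\alpha+12/\varepsilon$. ∎

> **Open Question:** Is the deterministic ratio of Borda count $\Theta(\log m/\log\log m)$? Our bounds leave a factor of $O(\log\log m)$.

## 6 Discussion

**Choosing a scoring vector.** One might expect rules that concentrate their points at the top to be easy to elicit from the top. The harmonic rule shows that this fails when a long tail of small scores can break ties. A designer who wants a small ratio can either truncate the vector or let the scores decline evenly.

**The remaining gap.** Theorem 2 is tight up to a constant whenever $H=O(\alpha+\beta)$. Theorem 3 shows that $\alpha+\beta$ alone cannot determine the deterministic ratio up to a constant. We do not know a formula that does so for every scoring vector. The adversary in Theorem 3 is adaptive, so that theorem says nothing about randomized algorithms.

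**Other settings.** Our lower bounds use large electorates and narrow margins. It would be useful to know how the classification changes for small electorates, for approximate winners, and for rules that are neither positional nor Condorcet-consistent.

# Appendix

## A Proofs for Section 4

We prove $\mathrm{RCR}=\Omega(\beta)$ when $\alpha<4$ and $\beta=j/\psi(j)>80$. Note that $m>k\ge j>80$.

**Parameters.** Let $B$ attain $\chi(j)$, so $B<k/80$. Put
$$t=\hat f(B),\qquad t'=\hat f(2B),\qquad q=\ell(2B+1).$$
Let $\varepsilon=\ell(j)$ if this is positive, and let $\varepsilon=\min\{t,1/k\}$ otherwise. By (2) and $\sigma<4/k$,
$$\ell(j)\le\varepsilon<\tfrac1{20},\qquad k\varepsilon\le4\psi(j),\qquad B\big(1+\varepsilon/U(B)\big)\le2\psi(j).\tag{8}$$

We claim that
$$t'-t\ge(t-q)^+.\tag{9}$$
Write $t=(1-p)f(u)+pf(v)$, where $u\le B\le v$ and $(1-p)u+pv=B$. If $v\le2B$, then $t\le f(v)\le q$ and the claim holds. Otherwise $p<1/2$. Doubling $p$ then gives a mean of at most $2B$, so $t'\ge2t-f(u)\ge2t-q$.

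**The number of challengers.** Let $M_0=|\{r:\ell(r)\le t\}|$. It is at least $2$, because $t\ge f(1)=\ell(2)$. For $M\le M_0$, define
$$\Gamma(M)=\sum_{r\le M}(t'-\ell(r)),\qquad\delta(M)=\sum_{r\le M}(\ell(r)-q)^+.$$
By (9), $\delta(M)\le\Gamma(M)$. Let $M_1=\max\{2,\lceil M_0/20\rceil\}<m/15$. The terms of $\Gamma$ are nonnegative and nonincreasing, so $\Gamma(M_1)\ge\Gamma(M_0)/20\ge U(B)/20$.

Let $M$ be the least integer in $[2,M_1]$ with $\Gamma(M)\ge\varepsilon$, or let $M=M_1$ if there is none. Write
$$\Gamma=\Gamma(M),\qquad\gamma=\min\{\Gamma,\varepsilon\},\qquad h=\gamma/(8\varepsilon)\le1/8.$$
Since $\gamma\ge\min\{U(B)/20,\varepsilon\}$, inequality (8) gives $B\le320h\psi(j)$.

We also have $M<j$ and $\delta(M)\le2\gamma$. Both are clear if $M=2$, where $\delta(M)=0$. If $M>2$, then $\ell(M)\le t\le\Gamma(M-1)<\varepsilon$. This forces $\varepsilon=\ell(j)$, and hence $M<j$. It also gives $\delta(M)\le\Gamma(M-1)+\ell(M)<2\varepsilon$, which suffices because $\delta(M)\le\Gamma$.

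Finally, put
$$W=\frac{\ell(2)}2+\sum_{r=3}^M\ell(r),\qquad T=\frac{W+2h\varepsilon}{M-1}.$$
Then $\ell(2)/2\le T\le5\varepsilon/4<1/2$. Moreover, $(M-1)t'-W=\Gamma-\Gamma(2)/2\ge\Gamma/2$ and $2h\varepsilon\le\Gamma/4$. Therefore
$$T\le t'-\Gamma/(4M).\tag{10}$$

**The random profile.** There is an alternative $w$, together with $M-1$ *challengers* and $m-M$ *fillers*. Draw $n$ ballots independently, and let $n\to\infty$.

To draw a ballot, place $w$ first or second with equal probability. Place the challengers in random order in the rest of the top $M$, and the fillers in random order below them. Then make the following changes.

- If $w$ is first, swap it with the last alternative with probability $2T-\ell(2)$.
- If $w$ is second, make the ballot a haystack ballot with probability $2h$, by swapping positions $1$ and $j$.
- Make a haystack ballot a needle with probability $\eta=19\varepsilon$, by further swapping positions $j$ and $m$.

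The expected loss of $w$ per ballot is exactly $T$.

**Offline certificate.** Read every ballot to depth $2B$, and every needle to depth $k$. In addition, read each ballot to an independent random depth $d$ with $\mathbb E[d]=2B$ and $\mathbb E[f(d)]=t'$. The expected cost per ballot is at most $4B+19h\varepsilon k=O(h\psi(j))$. We compute the expected bounds per ballot.

For $w$, the expected term of $L^+(w)$ is $T$.

The expected total contribution to the challengers is at least $W-\delta(M)+h\eta\ge W+3h\varepsilon$, since $\delta(M)\le16h\varepsilon$. By symmetry, each challenger receives more than $T$.

Without the swaps, each filler would receive at least $\mathbb E[f(d)]=t'$. The three kinds of swap reduce the fillers' expected total by at most $T+h\varepsilon+h\eta\le3.5\,\Gamma$, where we use $T\le t'\le\Gamma$. This reduction is shared equally by $m-M>14M$ fillers. By (10), each filler receives more than $T$.

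By the law of large numbers, these queries certify $w$ as the unique winner with probability $1-o(1)$. Hence $\mathbb E[\mathrm{OPT}]=O(nh\psi(j))$.

**Online cost.** Suppose that an algorithm reads $Z$ needles to depth $j$. With probability $1-o(1)$, the challengers' lower bounds sum to at most $n(W+h\varepsilon)+Z+o(n)$. To certify $w$, this sum must exceed
$$(M-1)L(w)\ge n(W+2h\varepsilon)-o(n).$$
Thus $\mathbb E[Z]\ge(1-o(1))nh\varepsilon$. By (7), the expected cost is at least $(1-o(1))nhj/19$. The ratio is therefore $\Omega(j/\psi(j))=\Omega(\beta)$. ∎

## B Proofs for Section 5

We prove Theorem 3. Let $\Lambda=\log_2k$. We may assume that $k$ exceeds a large absolute constant and, by Theorem 2, that $\alpha,\beta\le\Lambda$. Set
$$D=\Big\lfloor\frac{\Lambda}{40\log_2\Lambda}\Big\rfloor\ge4,\qquad M=(8D)^D,\qquad t_p=2^pD\quad(0\le p\le D).$$
Then $\Lambda^2Mt_D\le\Lambda^{D+3}\le\sqrt k$.

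### B.1 A Window of Depths

**Lemma 3.** *There are powers of two $B\ge\sqrt k$ and $K=2^{D+9}B\le k/4$ such that $\theta=\ell(K)/K$ satisfies $\theta\ge1/(2\Lambda k)$, and $\ell(x)\le2\theta x$ for every power of two $x\in[B,2K]$.*

*Proof.* We first show that $\chi(j)\le18j^{2/3}$ for $j\le k/2$. Let $y=j^{1/3}$, $B_1=\lceil y\rceil$ and $B_2=\lceil y^2\rceil$. Note that $f(d)\ge\ell(d)/2$ for $1\le d\le k/2$.

If $\ell(B_1)\ge\ell(j)/(4y)$, then $U(B_1)\ge\ell(j)/(8y)$, so $\chi(j)\le B_1(1+8y)\le18y^2$. Otherwise, use $\hat f(B_2)\ge(B_2/j)f(j)\ge\ell(j)/(2y)$. Each $r\le B_1$ then adds at least $\ell(j)/(4y)$ to $U(B_2)$, so $\chi(j)\le5B_2\le10y^2$.

For $\sqrt k\le j\le k/2$, we now have $\psi(j)\ge j/\Lambda>\chi(j)$, and hence $\phi(j)\ge j/\Lambda$. By (2),
$$\frac1{2\Lambda k}\le\frac{\ell(j)}j\le\frac\Lambda k.$$

Start with $K$ equal to a power of two nearest $k^{3/4}$. While some power of two $x$ within a factor $2^{D+9}$ of $K$ has $\ell(x)/x>2\ell(K)/K$, replace $K$ by $x$. The last display allows at most $1+2\log_2\Lambda$ such moves inside $[\sqrt k,k/2]$. Since $(2+2\log_2\Lambda)(D+9)\le\Lambda/10$, every point examined lies in that interval. The final $K$ has the required properties. ∎

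**Blocks.** For each power of two $x\in[B,K]$, the interval $(x,2x]$ contains at least $x/(2M)$ disjoint runs of $M$ consecutive positions. Since $\ell(2x)\le4\theta x$, the loss varies by at most $8\theta M$ on one of these runs. Call it the *block* $I_x$. The *top block* is $\{2,\dots,M+1\}$.

The *nominal loss* of the top block is $0$, and that of $I_x$ is the loss at its first position. The nominal loss of $I_x$ is at most $4\theta x$, and that of $I_K$ is at least $\theta K$. Since $\ell(M+1)\le\Lambda M/k$, the true loss in any block exceeds the nominal loss by at most
$$\delta=2\Lambda^2\theta M\le2\theta B/t_D.$$

### B.2 The Initial Profile

**The tree.** For each $p\in[D]$, give every element of $[t_{p-1}]$ a list of $4D$ neighbors in $[t_p]$, with repetitions allowed, such that
$$\text{any }2^{p-1}\text{ elements together have more than }t_p/2\text{ neighbors.}\tag{11}$$
This is a standard disperser [Sip88]. Uniformly random lists violate (11) with probability at most $2^{t_{p-1}+t_p}\,2^{-4D\cdot2^{p-1}}<1$, so such lists exist.

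Build a tree of depth $D$ whose root has label $1\in[t_0]$. A node at level $p-1$ has one child for each bit and each entry in the list of its label. The child carries that bit, and takes that entry as its label. The $M$ leaves are the *challengers*. There is one further special alternative $w$, and all remaining alternatives are *fillers*.

**Main voters.** There are $N$ main voters, divided equally among the types
$$(b,v)\in\{0,1\}^D\times\prod_{p=1}^D[t_p].$$
We take $N$ sufficiently large, and put
$$G=NB,\qquad R_p=128\,\theta G/t_p,\qquad T=\lceil R_0-R_D/2\rceil<R_0.$$
Note that $R_{p-1}=2R_p$.

Consider a node $\nu$ at level $p\ge1$, with label $u$ and with bits $c_1,\dots,c_p$ along its path. A voter of type $(b,v)$ *matches* $\nu$ if $v_p=u$ and $b$ begins with $c_1\dots c_{p-1}$. Nobody matches the root. Let $V(\nu)$ consist of the voters who match $\nu$ but no proper ancestor of $\nu$. These sets are disjoint along any path.

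For each string $b$ beginning with $c_1\dots c_{p-1}$, the number of voters in $V(\nu)$ with string $b$ is at least
$$\frac{N}{2^Dt_p}\Big(1-\sum_{1\le r<p}\frac1{t_r}\Big)\ge\frac N{2^{D+1}t_p}=\frac{2R_p}{\theta K}.\tag{12}$$

Each challenger has its own slot in every block. A main voter ranks $w$ first. She places challenger $a$ in $I_K$ if she matches some node on the path to $a$, and in the top block otherwise. The fillers occupy all unused positions, in a fixed order.

The adversary will move challengers from $I_K$ to earlier blocks. A move to $I_x$ leaves the first $x$ positions of the ballot unchanged.

**Extra voters.** Add $T$ voters who rank the challengers on top and $w$ last. Also add two groups of $\lceil R_0/(\theta K)\rceil$ voters who rank $w$ first, then the challengers, and then the fillers. The two groups use disjoint sets of fillers in their top $K$ positions.

Since $\theta B\le2^{-9}$, there are at most $3N$ voters in all. Throughout the construction, $L(w)=T$.

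### B.3 The Adversary

Fix a deterministic algorithm. The adversary answers queries according to the current profile. The *load* of a set of main voters is $\sum_i(B+d_i)$, summed over that set.

In phase $p=1,\dots,D$, the adversary chooses a bit $b_p^*$ and declares some level-$p$ nodes *active*. The root is active. The following invariants hold at the end of phase $p$, and they hold initially for $p=0$.

- **(I1)** The main voters whose strings begin with $b_1^*\dots b_p^*$ have load at most $G$.
- **(I2)** There are $2^p$ active nodes at level $p$. They have distinct labels, all their ancestors are active, and their path bits are $b_1^*\dots b_p^*$.
- **(I3)** If $\nu_1,\dots,\nu_p$ is the path to an active node, then all challengers below $\nu_p$ have the same total nominal loss on $V(\nu_1)\cup\dots\cup V(\nu_p)$. This loss lies in $[R_0-R_p,\ R_0-R_p+1]$.

**Choosing the active nodes.** In phase $p$, let the algorithm make $G$ further queries, or fewer if it stops. The voters whose strings begin with $b_1^*\dots b_{p-1}^*$ now have load at most $2G$. Choose $b_p^*$ to select the half with the smaller load. This gives (I1).

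Call a label $u\in[t_p]$ *light* if the voters with prefix $b_1^*\dots b_{p-1}^*$ and with $v_p=u$ have load at most $8G/t_p$. At most $t_p/4$ labels are not light. By (11), the active nodes at level $p-1$ therefore have at least $t_p/4\ge2^p$ light labels among their neighbors.

Choose $2^p$ of these labels. For each, activate one child of an active node that has this label and the bit $b_p^*$. This gives (I2). For each newly active node $\nu$, the set $V(\nu)$ has load at most $8G/t_p$.

**Moving the challengers.** For a main voter $i$, let $x_i$ be the least power of two in $[B,K]$ that is at least $d_i$, or let $x_i=K$ if there is none. Then $x_i\le2(B+d_i)$. Moving challengers from $I_K$ to $I_{x_i}$ contradicts no earlier answer.

Fix a newly active node $\nu$. Tentatively move all challengers below $\nu$ to $I_{x_i}$ in every ballot $i\in V(\nu)$. Their nominal loss on $V(\nu)$ is then at most
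$$\sum_{i\in V(\nu)}4\theta x_i\le64\,\theta G/t_p=R_p/2.$$
So the total in (I3) is less than $R_0-R_p$.

Now undo these moves one ballot at a time, and stop when the total first reaches $R_0-R_p$. Each step adds at most $1$. A restored ballot has nominal loss at least $\theta K$, so at most $\lceil R_p/(\theta K)\rceil$ steps are needed. By (12), there are enough ballots. This gives (I3).

### B.4 Online and Offline Costs

Let $P$ and $P'$ be the profiles just before and just after the moves of phase $D$. Both agree with every answer given.

**In $P'$, the alternative $w$ is not a winner.** By (I3), an active leaf has loss at most $R_0-R_D+1+3N\delta$. Since $3N\delta\le6\theta G/t_D<R_D/4$, this is less than $T$.

**In $P$, the alternative $w$ is the unique winner, and $\mathrm{OPT}=O(G)$.** Make the following queries.

1. Read every ballot to depth $1$. This costs at most $3N\le3G$ and gives $L^+(w)=T$.
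2. Read the two extra groups to depth $K$. This costs $O(R_0/\theta)=O(G)$ and gives $L^-(a)\ge R_0>T$ for every filler $a$.
3. Read the main voters with string $b^*$ to depth $2K$. This costs $2^{-D}N\cdot2K=2^{10}G$.
4. For each active node $\nu$ at a level $1\le p<D$, read every ballot of $V(\nu)$ through the block that holds the challengers below $\nu$.

With the values $x_i$ from phase $p$, step 4 costs at most
$$\sum_{i\in V(\nu)}2x_i+2K\lceil R_p/(\theta K)\rceil=O(G/t_p)$$
for the node $\nu$. There are $2^p$ active nodes at level $p$. So step 4 costs $O(G/D)$ per level, and $O(G)$ in total.

Now consider a challenger $a$, with path $\nu_1,\dots,\nu_D$. Let $p$ be the first level at which $\nu_p$ is not active, or let $p=D$ if there is none. By (I3), step 4 proves a loss of at least $R_0-2R_p$ on $V(\nu_1)\cup\dots\cup V(\nu_{p-1})$. In $P$, the challenger $a$ still lies in $I_K$ on every ballot of $V(\nu_p)$. By (I2) and (12), step 3 proves a further loss of at least $2R_p$ on those ballots. Hence $L^-(a)\ge R_0>T$, and these queries form a certificate.

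The profiles $P$ and $P'$ have different winner sets, so the algorithm cannot have stopped during the $D$ phases. It makes at least $DG$ queries on $P$, where $\mathrm{OPT}=O(G)$. Therefore $\mathrm{CR}=\Omega(D)=\Omega(\log k/\log\log k)$. ∎
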